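# Curvature Defeats Secure Aggregation in Projection-Based Federated Learning on Compact Submanifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

When a server observes only the mean of $k$ noisy Euclidean updates, each client is protected by the noise of all the others, and the noise variance can be divided by $k$. The DP-RFedProj algorithm of Pautrel et al. (2026) needs only such a mean, but its privacy guarantee does not improve with $k$. We show that under projected averaging this is unavoidable. On every compact submanifold, for every stepsize and number of clients, the full-batch guarantee becomes exactly tight as local datasets grow, even with linear losses and a server that sees nothing but the mean. The leak passes through the normal component of the mean. On spheres and on Stiefel and Grassmann manifolds, we compute the exact privacy curve for small stepsizes and many clients. It is governed by the smallest stable rank of a shape operator. Averaging in the tangent space, which has the same convergence rate, recovers the full Euclidean gain at small stepsizes. Finally, no noise distribution supported on the manifold gains more than a constant factor until $k$ exceeds $m\varepsilon$, where $m$ is the local dataset size. On the circle, this threshold is sharp up to logarithms.

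## 1 Introduction

### 1.1 Setting and motivation

Secure aggregation lets a server compute the sum of the clients' messages without seeing any one of them (Bonawitz et al., 2017). Combined with differential privacy (DP), it allows the clients to share the task of adding noise (Dwork et al., 2006; Kairouz et al., 2021). For Gaussian noise, the privacy parameter improves by a factor $\sqrt k$.

Pautrel et al. (2026) study private federated learning when the model lies on a compact submanifold $\mathcal M$. In their algorithm, DP-RFedProj, each client takes noisy Riemannian gradient steps. Under the rule ProjAvg, the server averages the resulting points in the ambient space and projects the mean onto $\mathcal M$. Their guarantee does not depend on the manifold, the aggregation rule or $k$. They note that it charges for more than the server observes. Since the server uses only a mean, the obvious improvement is to reveal only that mean and claim the factor $\sqrt k$.

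The circle shows why this fails. For small angles, the sum $\sum_j e^{\mathrm i\theta_j}$ reveals approximately $\sum_j\theta_j$ and also $\sum_j\theta_j^2$. Suppose that $\theta_1=a+\xi_1$ and $\theta_j=\xi_j$ for $j\ge2$, where the $\xi_j$ are noise. The second sum is
$$a^2+2a\xi_1+\textstyle\sum_j\xi_j^2 .$$
The other clients' noise enters only at second order. If $a$ is large compared with the noise, client 1 is protected by $\xi_1$ alone.

### 1.2 Related work

The closest work is Pautrel et al. (2026), whose guarantee is the upper bound that we match. We know of no earlier analysis of noise sharing for manifold-valued submissions. Chang et al. (2026) relate the privacy of heat diffusion to Ricci curvature. Our effect depends on the embedding instead, and occurs on the intrinsically flat circle.

Known attacks on secure aggregation include sending inconsistent models to silence all clients but one (Pasquini et al., 2022) and exploiting changes in participation (Lam et al., 2021). Our server follows the protocol, and participation is constant.

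It is classical that a sum of nonlinear features retains information about its summands. Power sums determine a multiset, as used by Zaheer et al. (2017). The tangent space to a secant variety is spanned by the individual tangent spaces (Terracini, 1911). Dimitrov et al. (2024) invert summed gradients through their low rank. Our contribution is to determine the cost of this phenomenon in differential privacy.

Steinke et al. (2025) compute the last-iterate privacy of Euclidean DP-SGD with linear losses, and a variant of their binomial–Gaussian pair appears in Theorem 3. Lebeda et al. (2024) discuss the slack in minibatch accounting under substitution, which we do not address.

**Table 1.** Worst-case Gaussian DP parameter with full local batches. Here $\mu_\star$ is the guarantee of Pautrel et al., and $\rho$ is defined in (6).

| Server observes | Parameter space | Regime | Parameter |
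|---|---|---|---|
| Every submission (Pautrel et al.) | Compact | Any | $\le\mu_\star$ |
| Mean (classical) | Euclidean | One local step | $\mu_\star/\sqrt k$ |
| ProjAvg mean (Theorem 3) | Compact | Any stepsize, $m\to\infty$ | $\mu_\star$ |
| ProjAvg mean (Theorem 5) | Sphere, Stiefel, Grassmann | $\eta\to0$, then $k,m\to\infty$ | $\mu_\star/\sqrt{1+\rho}$ |
| RLAvg mean (Theorem 5) | Compact | $\eta\to0$ | $\mu_\star/\sqrt k$ |

### 1.3 Contributions

- **Tightness on every compact submanifold.** For large local datasets, hiding the individual submissions does not improve the full-batch guarantee. With minibatches, it does not improve the leading term (Theorem 3).
- **An exact, geometry-dependent privacy curve.** We find how much amplification survives when there are very many clients. We also separate ProjAvg from the tangent-space rule RLAvg by a factor of up to $k$ in noise variance (Theorem 5).
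- **A lower bound for every noise distribution.** The obstruction applies to all randomisers whose outputs lie on $\mathcal M$. We match it on the circle up to logarithms (Theorem 6).

Section 2 gives the background and Section 3 describes what the mean reveals. Sections 4 and 5 contain the main results. The longer proofs are in Appendix B.

## 2 Background

### 2.1 Riemannian geometry

Let $\mathcal M$ be a smooth compact submanifold, without boundary, of a Euclidean space $\mathcal E$. Its dimension is $d_{\mathcal M}\ge1$. We write $P_x$ for the orthogonal projector onto $T_x\mathcal M$ and $\Pi$ for the nearest-point projection. The map $\Pi$ is smooth near $\mathcal M$, with derivative $P_x$ at $x\in\mathcal M$.

Fix the initial point $x_0$ and put $\mathsf T=T_{x_0}\mathcal M$. Near $x_0$, the manifold is parametrised by
$$\psi(y)=x_0+y+\varphi(y),\qquad \varphi(y)=\tfrac12\mathrm{II}(y,y)+O(\|y\|^3)\in\mathsf T^\perp,\qquad y\in\mathsf T. \tag{1}$$
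The symmetric bilinear map $\mathrm{II}$ is the second fundamental form. Let $\mathsf N$ be the span of its values. The shape operator of a normal vector $\nu$ is defined by $\langle A_\nu y,y'\rangle=\langle\nu,\mathrm{II}(y,y')\rangle$. It is nonzero for every nonzero $\nu\in\mathsf N$.

### 2.2 Federated learning and differential privacy

There are $k$ clients with $m$ records each, and all take part in every round. Two databases are adjacent if they differ by the substitution of one record. The privacy curve of a mechanism $\mathcal A$ is
$$\delta_{\mathcal A}(\varepsilon)=\sup_{D,D'\text{ adjacent}}H_\varepsilon\big(\mathcal A(D),\mathcal A(D')\big),\qquad H_\varepsilon(P,Q)=\sup_E\,\big(P(E)-e^\varepsilon Q(E)\big).$$
Let $\delta_\mu(\varepsilon)=H_\varepsilon(\mathcal N(\mu,1),\mathcal N(0,1))$. A mechanism is $\mu$-Gaussian DP ($\mu$-GDP) if $\delta_{\mathcal A}(\varepsilon)\le\delta_\mu(\varepsilon)$ for all $\varepsilon\ge0$ (Dong et al., 2022).

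Post-processing does not increase $H_\varepsilon$. Moving $P$ and $Q$ by at most $\beta$ in total variation changes it by at most $(1+e^\varepsilon)\beta$. For two Gaussians with a common covariance and Mahalanobis distance $\mu$, it equals $\delta_\mu(\varepsilon)$, which is continuous and increasing in $\mu$.

### 2.3 Existing approach: DP-RFedProj

We use Riemannian SGD as the local optimiser. In round $t=0,\dots,T-1$, client $i$ starts from $x_t$ and performs $\tau$ steps
$$x\ \leftarrow\ \Pi\Big(x-\eta\big(\hat g^{(i)}_{t,j}(x)+\sigma P_xZ^{(i)}_{t,j}\big)\Big),\qquad j=0,\dots,\tau-1. \tag{2}$$
The $Z^{(i)}_{t,j}$ are independent standard Gaussians in $\mathcal E$. The field $\hat g^{(i)}_{t,j}$ averages the gradients $P_x\nabla f(x;z)$, each clipped to norm $C$, over a fresh uniform minibatch of size $B$.

Let $\bar X_t$ be the mean of the $k$ final local iterates. The two aggregation rules are:

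- **ProjAvg:** the mean submission is $\Delta_t=\bar X_t$, and $x_{t+1}=\Pi(\Delta_t)$.
- **RLAvg:** the mean submission is $\Delta_t=P_{x_t}(\bar X_t-x_t)$, and $x_{t+1}=\Pi(x_t+\Delta_t)$.

Set
$$q=\frac Bm,\qquad \mu_0=\frac{2C}{B\sigma},\qquad \mu_\star=q\mu_0\sqrt{T\tau}=\frac{2C\sqrt{T\tau}}{m\sigma}.$$
When $B=m$, the privacy theorem of Pautrel et al. (2026, Section 4) states that the transcript of all individual submissions is $\mu_\star$-GDP. For minibatches, the central limit of their bound has parameter $\mu_\star(1+O(\mu_0))$.

**Threat model.** Our server has access to ideal secure aggregation. It observes only the *aggregate transcript*
$$\mathcal A_T=(\Delta_0,\dots,\Delta_{T-1}).$$
Lower bounds against this server also hold against one that sees every submission.

**Assumption 1.** The gradients $\nabla f(\cdot\,;z)$ are bounded and Lipschitz on $\mathcal M$, uniformly in $z$.

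This follows from the assumptions under which Pautrel et al. prove convergence. Since clipping is $1$-Lipschitz, it makes the fields $\hat g^{(i)}_{t,j}$ uniformly Lipschitz.

## 3 What the Ambient Mean Reveals

### 3.1 Structural properties

We use two properties of the initial point.

- **(P1) Curvature:** $\mathsf N\neq\{0\}$.
- **(P2) Second-order spanning:** $\mathcal M\subset x_0+\mathsf T+\mathsf N$.

Every compact submanifold has a point satisfying (P1). Indeed, at a maximiser of $\|x\|^2$, expansion (1) gives $\|y\|^2+\langle x_0,\mathrm{II}(y,y)\rangle\le0$. We assume (P1) throughout. Property (P2) is needed only for the matching upper bound.

The relevant geometric quantity is the smallest stable rank of a shape operator,
$$s=\min_{\nu\in\mathsf N\setminus\{0\}}\frac{\|A_\nu\|_F^2}{\|A_\nu\|_{\mathrm{op}}^2}\in[1,d_{\mathcal M}].$$
By rescaling a minimiser, and changing its sign if necessary, we fix $\nu_\star\in\mathsf N$ and a unit vector $v\in\mathsf T$ such that $A=A_{\nu_\star}$ satisfies
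$$Av=v,\qquad\|A\|_{\mathrm{op}}=1,\qquad\|A\|_F^2=s. \tag{3}$$

**Table 2.** Manifolds satisfying (P1) and (P2) at every point, for $1\le p<d$ (Appendix A).

| Manifold | $s$ |
|---|---|
| Sphere in $\mathbb R^d$ | $d-1$ |
| Grassmann $\mathrm{Gr}(d,p)$, as projectors | $\dfrac{p(d-p)}{d-1}$ |
| Stiefel $\mathrm{St}(d,p)$ | $\dfrac{(4d-3p-2)(4d-2p-2)}{4(4d-2p-3)}$ |

### 3.2 Second-order reduction

Let $h=\eta\sigma\sqrt\tau$ be the scale of one client's noise over a round. Under ProjAvg, the server can compute
$$U_t=\frac{P_{\mathsf T}(\bar X_t-x_0)}{h},\qquad Y_t=U_t-U_{t-1},\qquad W_t=k\Big(\frac{2P_{\mathsf N}(\bar X_t-x_0)}{h^2}-\mathrm{II}(U_t,U_t)\Big),$$
where $U_{-1}=0$. Under (P2), the sequence $(Y_t,W_t)_{t<T}$ also determines $\mathcal A_T$.

We say that $F_h\to F$ *in Lip* if, on every ball, both the supremum norm and the Lipschitz constant of $F_h-F$ tend to zero.

**Lemma 1 (Mean and scatter).** Fix $k,\tau,T$. Consider a sequence of runs with the minibatches held fixed and $h\to0$. Suppose that the fields $b^{(i)}_{t,j}=-\hat g^{(i)}_{t,j}/(\sigma\sqrt\tau)$ are uniformly Lipschitz and that their values at $x_0$ converge. Put
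$$w^{(i)}_t=\sum_j\lim b^{(i)}_{t,j}(x_0),\qquad g^{(i)}_t=w^{(i)}_t-\frac1{\sqrt\tau}\sum_jP_{\mathsf T}Z^{(i)}_{t,j},\qquad \bar g_t=\frac1k\sum_ig^{(i)}_t .$$
Thus the $g^{(i)}_t\sim\mathcal N(w^{(i)}_t,I_{\mathsf T})$ are independent. Under ProjAvg, as functions of the noise,
$$(Y_t,W_t)\ \longrightarrow\ \Big(\bar g_t,\ \sum_i\mathrm{II}\big(g^{(i)}_t-\bar g_t,\ g^{(i)}_t-\bar g_t\big)\Big)\quad\text{in Lip}. \tag{4}$$
Under RLAvg, $P_{\mathsf T}\Delta_t/h\to\bar g_t$ in Lip.

*Proof.* By the chain rule, convergence in Lip to smooth limits is preserved by composition. It therefore suffices to examine each operation.

Give the point $\psi(hy)$ the coordinate $y$. The map $\Phi(y,u)=P_{\mathsf T}(\Pi(\psi(y)+u)-x_0)$ is smooth near $(0,0)$, vanishes there, and has derivative $y+P_{\mathsf T}u$. Together with (1), this gives the following limits in Lip:
$$h^{-1}\Phi(hy,hu)\to y+P_{\mathsf T}u,\qquad h^{-1}\varphi(hy)\to0,\qquad 2h^{-2}\varphi(hy)\to\mathrm{II}(y,y).$$
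The maps $y\mapsto b^{(i)}_{t,j}(\psi(hy))$ and $y\mapsto P_{\psi(hy)}$ have Lipschitz constants $O(h)$, so they converge to constants. In coordinates, step (2) therefore converges to
$$y\mapsto y+\lim b^{(i)}_{t,j}(x_0)-P_{\mathsf T}Z^{(i)}_{t,j}/\sqrt\tau .$$
Both server updates converge to the arithmetic mean of the coordinates.

By induction, for bounded noise and small $h$, all iterates remain in the chart. The coordinate of $x_t$ converges to $o_t=\sum_{t'<t}\bar g_{t'}$, and that of client $i$'s final iterate converges to $o_t+g^{(i)}_t$. Hence $U_t\to o_t+\bar g_t$ and
$$2h^{-2}P_{\mathsf N}(\bar X_t-x_0)\to\frac1k\sum_i\mathrm{II}\big(o_t+g^{(i)}_t,\ o_t+g^{(i)}_t\big).$$
Bilinearity gives (4). For RLAvg, use $(\bar X_t-x_t)/h\to\bar g_t$ and $P_{x_t}\to P_{\mathsf T}$. ∎

Our attacks use the following consequence. For any centre $c\in\mathsf T$,
$$S_t(c):=\langle\nu_\star,W_t\rangle+k\langle Y_t-c,A(Y_t-c)\rangle\ \longrightarrow\ \sum_i\big\langle g^{(i)}_t-c,\ A(g^{(i)}_t-c)\big\rangle. \tag{5}$$

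### 3.3 Reconstruction on the Grassmann manifold

The lower bounds below single out one client. On $\mathrm{Gr}(d,p)$ with $kp<d$, the mean can expose all clients at once, for any optimiser and stepsize.

**Proposition 2.** Write the submissions as $(V_i+E_i)(V_i+E_i)^\top$, where the reference frames $V_i\in\mathbb R^{d\times p}$ are known to the server. Put $V=[V_1,\dots,V_k]$ and $E=[E_1,\dots,E_k]$. Suppose that $V$ has full column rank, with smallest singular value $\lambda$, and let $Q=I-VV^+$. Then
$$\big\|kQ\bar X_t(V^+)^\top-QE\big\|_F\le\frac{\|E\|_{\mathrm{op}}}{\lambda}\,\|QE\|_F .$$

*Proof.* We have $k\bar X_t=(V+E)(V+E)^\top$, $QV=0$ and $V^+V=I$. Hence $kQ\bar X_t(V^+)^\top=QE\,(I+(V^+E)^\top)$, and $\|V^+\|_{\mathrm{op}}=1/\lambda$. ∎

Take the $V_i$ to be the noiseless submissions under a candidate database. If the deviations are small compared with $\lambda$, the server recovers $p(d-kp)$ of the $p(d-p)$ coordinates of every client's deviation, with small relative error.

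## 4 Privacy Analysis

### 4.1 Tightness on every compact submanifold

We first let the local datasets grow, with the noise calibrated to a fixed guarantee of Pautrel et al. We use the linear loss $f(x;z)=-\langle z,x\rangle$ with $\|z\|\le C$, for which clipping is inactive.

**Theorem 3 (No amplification).** Fix $k,\tau,T,\eta,C,\mu_0$ and a rational $q\in(0,1]$. Let $m\to\infty$ with $B=qm$ and $\sigma=2C/(B\mu_0)$. Under ProjAvg, there are adjacent databases $D^\pm_m$ and a real statistic of $\mathcal A_T$ that converges in law under $D_m^\pm$ to
$$\zeta\pm\frac{\mu_\star}2\cdot\frac K{qT\tau},$$
where $\zeta\sim\mathcal N(0,1)$ and $K\sim\mathrm{Bin}(T\tau,q)$ are independent. In particular, for $q=1$,
$$\lim_{m\to\infty}\delta_{\mathcal A_T}(\varepsilon)=\delta_{\mu_\star}(\varepsilon)\qquad\text{for every }\varepsilon\ge0 .$$

*Proof.* Fix $r>0$. All records of clients $2,\dots,k$ are zero. Client 1 holds $m-1$ copies of $(r\sigma/\sqrt\tau)v$ and one record $\pm Cv$. These records are admissible for large $m$, because $\sigma\to0$.

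Let $I_{t,j}$ indicate that the last record belongs to client 1's minibatch at step $(t,j)$. These indicators are independent Bernoulli variables with parameter $q$, and
$$b^{(1)}_{t,j}(x)=\Big(\frac r\tau\Big(1-\frac{I_{t,j}}B\Big)\pm\frac{\mu_0I_{t,j}}{2\sqrt\tau}\Big)P_xv .$$
Since $h\to0$, Lemma 1 applies to each of the finitely many patterns of indicators.

Write $g^{(1)}_t=rv+u_t$ and $K_t=\sum_jI_{t,j}$. Given $K_t$, the vector $u_t$ is Gaussian with identity covariance and mean $\pm\mu_0K_tv/(2\sqrt\tau)$. By (3) and (5),
$$\frac{S_t(0)-r^2}{2r}\ \longrightarrow\ \langle v,u_t\rangle+\frac1{2r}\Big(\langle u_t,Au_t\rangle+\sum_{i\ge2}\langle g^{(i)}_t,Ag^{(i)}_t\rangle\Big),$$
jointly over $t$. The law of the bracket does not depend on $r$. Letting $r=r_m\to\infty$ sufficiently slowly therefore removes the second term. Summing over $t$ and dividing by $\sqrt T$ gives the limit $\zeta\pm\mu_0K/(2\sqrt{T\tau})$, as claimed.

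For $q=1$, the two limits are $\mathcal N(\pm\mu_\star/2,1)$. The optimal event for this pair is a half-line, so $\liminf\delta_{\mathcal A_T}(\varepsilon)\ge\delta_{\mu_\star}(\varepsilon)$. The reverse inequality follows from the guarantee of Pautrel et al. by post-processing. ∎

The ratio $K/(qT\tau)$ tends to $1$ as the number of epochs $qT\tau$ grows. With minibatches, the attack thus attains the leading term $\mu_\star$ of their central limit.

### 4.2 Exact amplification

To find how many clients are needed for any gain, define
$$R=\frac{2C\sqrt\tau}{\sigma}=\frac{m\mu_\star}{\sqrt T},\qquad \rho=\frac{ks}{2R^2}=\frac{ks\,\sigma^2}{8C^2\tau}=\frac{ksT}{2m^2\mu_\star^2}. \tag{6}$$
The number $R$ is the largest possible distance between two clients' mean displacements, in units of their noise.

In this subsection the loss is fixed and satisfies Assumption 1. We also require two records $z_\pm$ whose Riemannian gradients at $x_0$ are $\mp Cv$. The linear loss has such records, and so does the PCA loss of Pautrel et al. (Appendix A).

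Our *extremal pair* is as follows. In $D$, client 1 holds only $z_+$ and the other clients hold only $z_-$. In $D'$, one record of client 1 is replaced by $z_-$.

The first bound holds for all finite sizes. It uses the Rényi divergence $\mathrm D_2=\log(1+\chi^2)$, which is at most $\mu^2$ for a $\mu$-GDP mechanism.

**Proposition 4.** For all $k,m,B,\tau,T,\sigma$, the extremal pair satisfies, under ProjAvg,
$$\liminf_{\eta\to0}\mathrm D_2\big(\mathcal A_T(D')\,\|\,\mathcal A_T(D)\big)\ \ge\ T\log\Big(1+\frac{\mu_\star^2\,(1-\frac1{2B})^2}{T(1+\rho)}\Big).$$

*Proof.* Use (5) with $c=-Rv/2$. The limits are independent across rounds. Under $D$, the vector $g^{(1)}_t-c$ has mean $Rv$ and the other vectors $g^{(i)}_t-c$ are centred. By (3), the limit of $S_t(c)$ has variance $4R^2+2ks=4R^2(1+\rho)$.

Under $D'$, the conditional mean becomes $(1-\kappa)Rv$, where $\kappa=K_t/(B\tau)$ and $K_t\sim\mathrm{Bin}(\tau,q)$. We have $\mathbb E\kappa=1/m$ and $\kappa\le1/B$. The expectation of the limit therefore falls by
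$$R^2\,\mathbb E[2\kappa-\kappa^2]\ge\frac{2R^2}m\Big(1-\frac1{2B}\Big).$$
By Cauchy–Schwarz, the one-round $\chi^2$ divergence is at least this gap squared, divided by the variance. Conclude by additivity, data processing, and lower semicontinuity of $\mathrm D_2$ under weak convergence (van Erven and Harremoës, 2014). ∎

The factor $1+\rho$ is exact when there are many clients.

**Theorem 5 (Exact privacy of the aggregate).** Let $B=m$, and fix $C,\tau,T$ and $\varepsilon\ge0$.

(a) Assume (P2). Let $k,m\to\infty$ with $\mu_\star$ fixed and $\rho\to\rho_\infty\in[0,\infty)$. Under ProjAvg,
$$\lim_{k,m\to\infty}\ \lim_{\eta\to0}\ \delta_{\mathcal A_T}(\varepsilon)=\delta_{\mu}(\varepsilon),\qquad \mu=\frac{\mu_\star}{\sqrt{1+\rho_\infty}} .$$

(b) For all $k,m,\sigma$, under RLAvg,
$$\lim_{\eta\to0}\delta_{\mathcal A_T}(\varepsilon)=\delta_{\mu_\star/\sqrt k}(\varepsilon).$$

**Outline of the proof.** We first strengthen (4) to convergence in total variation, uniformly over databases. The scatter term is a linear image of a noncentral Wishart matrix, which we approximate by a Gaussian, uniformly in the clients' means. Finally, we maximise the resulting Mahalanobis distance over adjacent databases. Appendix B.2 gives the details.

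### 4.3 Interpreting the bounds

**Noise saved.** Fix a target $\mu$ and solve $\mu^2=\mu_\star^2/(1+\rho)$ for $\sigma$. In the regime of Theorem 5(a), secure aggregation divides the noise variance by
$$\frac12\left(1+\sqrt{1+\frac{2ksT}{m^2\mu^2}}\right),$$
compared with $k$ in flat space. Merely halving the variance takes $4m^2\mu^2/(sT)$ clients.

**Choice of aggregator.** Pautrel et al. prove the same rate for ProjAvg and RLAvg, and favour ProjAvg for its lower cost. With secure aggregation, small stepsizes and $\rho\ll1$, ProjAvg needs about $k$ times the noise variance of RLAvg. The privacy term in their rate is proportional to $\sigma^2$, so it inherits this factor.

**A numerical instance.** One of their PCA experiments uses $\mathrm{Gr}(40,4)$ with $k=50$, $m=5000$, $B=500$, $\tau=10$, $T=200$, $C=1/(2\sqrt2)$ and $\sigma=0.0242$. These values give $\mu_\star\approx0.261$ and $\rho\approx0.011$. For worst-case data and small stepsizes, Proposition 4 gives $\sqrt{\mathrm D_2}\ge0.259$. The Euclidean calculation would predict $\mu_\star/\sqrt k\approx0.037$.

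## 5 Arbitrary Noise on the Manifold

We now ask whether a different noise distribution could avoid the loss. Consider one round at $x_0$. Records are tangent vectors of norm at most $C$. A client whose records have mean $\bar z$ would ideally submit $\Pi(x_0+\eta\bar z)$.

A *randomiser* maps the client's dataset to a random point $X\in\mathcal M$. It has *distortion* at most $\Sigma^2$ if, for every dataset,
$$\mathbb E\|X-\Pi(x_0+\eta\bar z)\|^2\le\eta^2\Sigma^2 .$$
For small stepsizes, the Gaussian step has distortion close to $d_{\mathcal M}\sigma^2$, the quantity that enters the convergence rate. On a straight line, splitting Laplace noise among the clients makes the sum $\varepsilon$-DP with $\Sigma^2=8C^2/(km^2\varepsilon^2)$ (Ács and Castelluccia, 2011).

**Theorem 6.** Let $1/m\le\varepsilon\le1$ and $0<\delta\le\varepsilon/10$.

(a) There are $a_0,c_0>0$, depending only on $(\mathcal M,x_0)$, with the following property. If $\eta C\le a_0$, all $k$ randomisers have distortion at most $\Sigma^2$, and the sum of their outputs is $(\varepsilon,\delta)$-DP, then
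$$\Sigma^2\ge c_0\,C^2\min\Big\{\frac1{m^2\varepsilon^2},\ \frac1{km\varepsilon}\Big\}.$$

(b) Let $\mathcal M$ be the unit circle and $L=\log(4/\delta)$. If $\eta C\le1/4$ and $m\varepsilon\ge150L$, there are independent randomisers whose sum is $(\varepsilon,\delta)$-DP, with
$$\Sigma^2\le C^2\min\Big\{\frac8{m^2\varepsilon^2},\ \frac{1200L^2}{km\varepsilon}\Big\}.$$

For $k\le m\varepsilon$, each client must therefore add as much noise as it would alone, up to a constant depending on the geometry. Beyond that threshold, the distortion remains larger than on the line by a factor of order at least $m\varepsilon$.

*Proof of (a).* Let $\ell(x)=\langle\nu_\star,x-x_0\rangle$. By compactness, $x-y=P_y(x-y)+O(\|x-y\|^2)$ uniformly over $x,y\in\mathcal M$. Also $\|P_y\nu_\star\|=O(\|y-x_0\|)$. Hence, for some constant $c_1$,
$$|\ell(x)-\ell(y)|\le c_1\big(\|y-x_0\|\,\|x-y\|+\|x-y\|^2\big). \tag{7}$$
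Put $y(a)=\Pi(x_0+av)$. Then $\|y(a)-x_0\|\le2a$, and (1) gives $\ell(y(a))=a^2/2+O(a^3)$. Choose $a_0$ so that $\ell(y(a))\ge a^2/4$ on $[0,a_0]$.

Let $D_j$ be the database in which $j$ records of client 1 equal $Cv$ and all other records are zero. Set $\ell_j=\ell(y(\eta Cj/m))$. The statistic $S=\sum_i\ell(X_i)$ is a function of the sum. Apply (7) with $y=y(\eta Cj/m)$ for client 1 and with $y=x_0$ for the others. Under $D_j$, this gives
$$\mathbb E|S-\ell_j|\le\beta:=c_1\eta^2(2C\Sigma+k\Sigma^2).$$

Let $r=\lfloor1/\varepsilon\rfloor$. We can pass from $D_0$ to $D_m$ in $\lceil m/r\rceil\le4m\varepsilon$ moves, each changing at most $r$ records. Since $\ell_0=0$ and $\ell_m\ge\eta^2C^2/4$, some move changes $\ell_j$ by an amount $\gamma\ge\eta^2C^2/(16m\varepsilon)$.

Test between the two ends of this move by thresholding $S$ at the midpoint. By Markov's inequality, both error probabilities are at most $\pi=2\beta/\gamma$. Group privacy gives
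$$1-\pi\le e^{r\varepsilon}\pi+\delta\,\frac{e^{r\varepsilon}-1}{e^\varepsilon-1}\le e\pi+0.18,$$
so $\pi\ge1/5$. Therefore
$$2C\Sigma+k\Sigma^2\ge\frac{C^2}{160\,c_1m\varepsilon}.$$
One of the two terms on the left is at least half the right-hand side, which proves the claim. ∎

Part (b) is proved in Appendix B.3. As in Shi et al. (2011), only a few randomly chosen clients add noise. Here they also move apart, so that their tangent lines span the plane.

## 6 Conclusion

The absence of $k$ from the guarantee of DP-RFedProj reflects real leakage under ProjAvg. The ambient mean contains second moments of the submissions, and these can isolate one client. Secure aggregation helps only when the number of clients is large relative to the local datasets. Tangent submissions avoid the problem at small stepsizes.

The results have three limitations. The exact curves are asymptotic and concern full batches, while for minibatches we match only the leading term. Theorem 6 is shown to be sharp only on the circle, and it does not track the dimension. Finally, we model aggregation in exact arithmetic. Coarse quantisation, or noise added off the manifold, could mask the normal component.

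It remains open to find the exact curve without (P2), where higher moments of the submissions can also appear in the mean.

## Broader Impact Statement

The attacks here do not violate the guarantee of Pautrel et al. They show that it would be unsafe to combine projected averaging with secure aggregation and then lower the noise according to the Euclidean formula.

## References

- G. Ács and C. Castelluccia. I have a DREAM! (DiffeRentially privatE smArt Metering). *Information Hiding*, 2011.
- D. Alexandrova, V. Bogachev and A. Pilipenko. On the convergence in variation for the images of measures under differentiable mappings. *C. R. Acad. Sci. Paris*, 1999.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.
- S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.
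- X. Chang, Y. Jiang, C. Mostajeran and Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.
- D. Dimitrov, M. Baader, M. Müller and M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. *NeurIPS*, 2024.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.
- T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.
- P. Kairouz, Z. Liu and T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. *ICML*, 2021.
- M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi and M. Mitzenmacher. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. *ICML*, 2021.
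- C. Lebeda, M. Regehr, G. Kamath and T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769, 2024.
- D. Pasquini, D. Francati and G. Ateniese. Eluding secure aggregation in federated learning via model inconsistency. *CCS*, 2022.
- T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian and A. Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712, 2026.
- E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow and D. Song. Privacy-preserving aggregation of time-series data. *NDSS*, 2011.
- T. Steinke, M. Nasr, A. Ganesh et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. *ICLR*, 2025.
- A. Terracini. Sulle $V_k$ per cui la varietà degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario. *Rend. Circ. Mat. Palermo*, 1911.
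- M. Zaheer et al. Deep sets. *NeurIPS*, 2017.

## A The Grassmann and Stiefel manifolds

Both manifolds are homogeneous under ambient isometries, so it suffices to consider one base point.

### A.1 The Grassmann manifold

At $x_0=\mathrm{diag}(I_p,0)$, tangent vectors have the form $y=\left(\begin{smallmatrix}0&J^\top\\J&0\end{smallmatrix}\right)$, with $\|y\|^2=2\|J\|_F^2$. Expanding $x^2=x$ gives
$$\mathrm{II}(y,y)=2\,\mathrm{diag}(-J^\top J,\ JJ^\top).$$
A normal vector $\nu$ is block diagonal. Let its two blocks have eigenpairs $(\alpha_a,u_a)$ and $(\beta_b,u_b')$. Then $A_\nu$ has eigenvalues $\lambda_{ab}=\beta_b-\alpha_a$, with unit eigenvectors $v_{ab}=(u_au_b'^\top+u_b'u_a^\top)/\sqrt2$.

Thus $A_\nu=0$ exactly when $\nu$ is a multiple of the identity. It follows that $\mathsf T+\mathsf N$ is the space of traceless symmetric matrices, which proves (P1) and (P2).

The arrays $(\beta_b-\alpha_a)$ form a subspace of dimension $d-1$ in $\mathbb R^{p\times(d-p)}$, invariant under row and column permutations. Every diagonal entry of its orthogonal projector therefore equals $(d-1)/(p(d-p))$. This entry is the maximum of $\lambda_{ab}^2/\|\lambda\|^2$ over the subspace, so $s=p(d-p)/(d-1)$.

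We may take $v=v_{ab}$ in (3). For the PCA loss $f(x;z)=-\frac12z^\top xz$, the unit vectors $z_\pm=(u_a\pm u_b')/\sqrt2$ have Riemannian gradients $\mp v/(2\sqrt2)$. These equal $\mp Cv$ for the threshold $C=1/(2\sqrt2)$ used by Pautrel et al.

### A.2 The Stiefel manifold

Expanding $x^\top x=I_p$ gives $\mathrm{II}(y,y)=-x_0y^\top y$. A normal vector has the form $\nu=-x_0E$, with $E$ symmetric. Let $\alpha_1,\dots,\alpha_p$ be the eigenvalues of $E$.

The operator $A_\nu$ has the eigenvalues $\alpha_a$, each with multiplicity $d-p$, and $(\alpha_a+\alpha_b)/2$ for $a<b$. It vanishes only for $\nu=0$, which proves (P1) and (P2). With $c=4d-3p-2$,
$$\|A_\nu\|_{\mathrm{op}}=\max_a|\alpha_a|,\qquad \|A_\nu\|_F^2=\tfrac14\alpha^\top(cI+\mathbf1\mathbf1^\top)\alpha .$$
Hence
$$\frac1s=4\big[(cI+\mathbf1\mathbf1^\top)^{-1}\big]_{11}=\frac{4(c+p-1)}{c(c+p)} .$$
The sphere is the case $p=1$.

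## B Remaining proofs

### B.1 Auxiliary lemmas

The first lemma is a version of a known criterion (Alexandrova et al., 1999). We include a proof.

**Lemma 7.** Let $F$ be a polynomial map whose derivative is surjective almost everywhere, and let $F_h\to F$ in Lip. For a standard Gaussian $Z$, the law of $F_h(Z)$ converges to that of $F(Z)$ in total variation.

*Proof.* Near a regular point, choose a linear map $\Lambda$ such that $\Psi=(F,\Lambda)$ is a bi-Lipschitz diffeomorphism onto a ball. The Gaussian density is an $L^1$ limit of finite sums of nonnegative continuous functions, each compactly supported in such a neighbourhood. It suffices to treat one summand. Its image under $\Psi$ has a continuous, compactly supported density $\phi$.

On the ball, $(F_h,\Lambda)\circ\Psi^{-1}=\mathrm{id}+e_h$, where $e_h$ and its Lipschitz constant tend uniformly to zero. This map is eventually injective, and its Jacobian $J_h$ tends to $1$ in $L^\infty$. Let $\phi_h$ be the image of the density $\phi$ under it. By a change of variables and dominated convergence,
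$$\int\min(\phi_h,\phi)=\int\min\big\{\phi(y),\ \phi(y+e_h(y))J_h(y)\big\}\,dy\ \longrightarrow\ \int\phi .$$
So $\phi_h\to\phi$ in $L^1$. Discarding the $\Lambda$ coordinates completes the proof. ∎

**Lemma 8.** Let $g_i\sim\mathcal N(w_i,I_{\mathsf T})$ be independent, and put
$$W=\sum_{i=1}^k\mathrm{II}(g_i-\bar g,g_i-\bar g),\qquad a_i=w_i-\bar w .$$
Define $W'$ in the same way, with $w_1$ replaced by $w_1+u$. As $k\to\infty$, the laws of $W$ and $W'$ are within total variation $o(1)$ of two Gaussians with a common covariance and squared Mahalanobis distance
$$\lambda^2=\max_{\nu\in\mathsf N\setminus\{0\}}\frac{2\langle A_\nu a_1,u\rangle^2}{2\sum_i\|A_\nu a_i\|^2+k\|A_\nu\|_F^2}. \tag{8}$$
The error is uniform over all $w_1,\dots,w_k$ and over $u$ in a bounded set.

*Proof.* Write $n=d_{\mathcal M}$. Stack the $g_i$ as the rows of $M+Z\in\mathbb R^{k\times n}$, where $Z$ is standard Gaussian. Let $Q$ be the projector onto $\mathbf1^\perp\subset\mathbb R^k$. Then
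$$\langle\nu,W\rangle=\big\langle A_\nu,\ (M+Z)^\top Q(M+Z)\big\rangle .$$
For $W'$, replace $M$ by $M+e_1u^\top$.

Let $Q_1$ project onto an $(n+1)$-dimensional subspace of $\mathbf1^\perp$ containing $Qe_1$ and the columns of $QM$. Use $\iota=0$ for $W$ and $\iota=1$ for $W'$. The scatter matrix equals
$$M^\top QM+\iota(ua_1^\top+a_1u^\top)+(M^\top QZ+Z^\top QM)+Z^\top(Q-Q_1)Z+E_\iota,$$
where
$$E_\iota=Z^\top Q_1Z+\iota\big(ue_1^\top QZ+Z^\top Qe_1u^\top+(1-\tfrac1k)uu^\top\big).$$
The third term and $E_\iota$ are functions of $Q_1Z$. Moreover, $\mathbb E\|E_\iota\|_F$ is bounded independently of $k$ and $M$.

The fourth term is independent of $Q_1Z$ and is Wishart with $k-n-2$ degrees of freedom. We use the following fact (Bubeck et al., 2016). For fixed $n$, a standard $n\times n$ Wishart matrix with $N$ degrees of freedom, centred and divided by $\sqrt N$, converges in total variation as $N\to\infty$. Its limit is the centred symmetric Gaussian matrix $\Gamma$ with $\operatorname{Var}\langle A',\Gamma\rangle=2\|A'\|_F^2$ for symmetric $A'$. We may therefore replace the fourth term by $(k-n-2)I+\sqrt k\,\Gamma$, at a cost $o(1)$ that does not depend on $M$ or $u$.

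Conditionally on $Q_1Z$, deleting $E_\iota$ now shifts a Gaussian by Mahalanobis distance $\|E_\iota\|_F/\sqrt{2k}$. This costs $O(k^{-1/2})$ in total variation.

What remains is Gaussian, with a covariance that does not depend on $\iota$. In direction $\nu$, the means differ by $2\langle A_\nu a_1,u\rangle$, and the variance is $4\sum_i\|A_\nu a_i\|^2+2k\|A_\nu\|_F^2$. This gives (8). ∎

### B.2 Proof of Theorem 5

**Step 1: small stepsize.** Fix $k,m,\sigma$. With full batches, the means $w_t^{(i)}=w_i$ do not depend on $t$, and clipping gives $\|w_i\|\le R/2$. A substitution changes one of them, say $w_1$, by a vector $u$ with
$$\|u\|\le R/m=\mu_\star/\sqrt T .$$

Suppose that $k>d_{\mathcal M}$. Almost surely, the vectors $g_i-\bar g$ span $\mathsf T$. The derivative of the scatter term in direction $(\dot g_i)$ is $2\sum_i\mathrm{II}(g_i-\bar g,\dot g_i)$, which is then onto $\mathsf N$. A common translation of the $g_i$ moves $\bar g$ freely and leaves the scatter unchanged. Thus the limit map in (4), taken jointly over the rounds, has a surjective derivative almost everywhere. By Lemmas 1 and 7, convergence (4) holds in total variation.

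This convergence is uniform over databases. Otherwise, take a violating sequence of databases and stepsizes, and pass to a subsequence along which the $w_i$ converge. By Assumption 1, Lemmas 1 and 7 apply to this subsequence. The limit law is continuous in the $w_i$ in total variation, so we obtain a contradiction.

Under (P2), the statistics $(Y_t,W_t)_t$ are equivalent to $\mathcal A_T$. Hence $\lim_{\eta\to0}\delta_{\mathcal A_T}(\varepsilon)$ exists and is the privacy curve of $T$ independent copies of $(\bar g,W)$.

Under RLAvg, the same argument applies to $(P_{\mathsf T}\Delta_t/h)_t$ for every $k$. These statistics determine the transcript recursively whenever $P_{\mathsf T}$ is injective on each $T_{x_t}\mathcal M$. That event has probability tending to one, uniformly over databases, because $x_t\to x_0$ in probability. The limit consists of $T$ independent copies of $\bar g\sim\mathcal N(\bar w,I/k)$. Its Mahalanobis distance is $\sqrt{T/k}\,\|u\|\le\mu_\star/\sqrt k$, with equality for the extremal pair. This proves (b).

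**Step 2: many clients.** The Gaussian mean $\bar g$ is independent of $W$. A substitution changes its law by $O(k^{-1/2})$ in total variation, so it can be ignored. By Lemma 8, every adjacent pair therefore satisfies
$$H_\varepsilon=\delta_{\sqrt T\lambda}(\varepsilon)+o(1),$$
with a uniform error.

**Step 3: worst-case databases.** We have $\|a_1\|\le R$. Keeping only $i=1$ in the denominator of (8) and applying Cauchy–Schwarz,
$$\lambda^2\le\|u\|^2\max_\nu\frac{2\|A_\nu a_1\|^2}{2\|A_\nu a_1\|^2+k\|A_\nu\|_F^2}\le\frac{\|u\|^2}{1+ks/(2R^2)}\le\frac{\mu_\star^2}{T(1+\rho)} .$$
For the extremal pair, $u=-Rv/m$, $a_1=(1-1/k)Rv$, and $a_i=-Rv/k$ for $i\ge2$. Choosing $\nu=\nu_\star$ in (8) gives
$$\lambda^2\ge\frac{\mu_\star^2}T\cdot\frac{(1-1/k)^2}{1-1/k+\rho}.$$
The two bounds have the same limit, which proves (a). ∎

### B.3 Proof of Theorem 6(b)

Identify the circle with $\{e^{\mathrm i\theta}\}$ and take $x_0=1$. Put $\Theta=\eta C$. The ideal angle $\theta_i=\arctan(\eta\bar z_i)$ lies in $[-\Theta,\Theta]$, and a substitution moves it by at most $2\Theta/m$.

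Adding Laplace noise of scale $2\Theta/(m\varepsilon)$ to each angle gives the first bound. This is the smaller bound when $k<m\varepsilon$, so assume that $k\ge m\varepsilon\ge150L$.

**Randomiser.** Let $a^2=6L\Theta^2/(m\varepsilon)$, so that $5a\le\Theta$. Each client draws a label $b_i$ equal to $+1$ or $-1$ with probability $4L/k$ each, and to $0$ otherwise.

If $b_i=0$, the client submits the angle $\theta_i$. Otherwise it submits $\theta_i+4ab_i+\xi_i$, where $\xi_i$ has density $\phi(\xi)\propto e^{-L|\xi|/a}$ on $[-a,a]$. All submitted angles lie in $[-2\Theta,2\Theta]$. The mean squared displacement is at most
$$\frac{8L}k(5a)^2=\frac{1200L^2\Theta^2}{km\varepsilon},$$
which is the claimed distortion.

**A separated pair.** Suppose that the substitution occurs at client 1. Sort the other clients by $\theta_i$ and split them into an upper and a lower half, each of size at least $k/4$. Except with probability $2e^{-L}$, the upper half contains a label $+1$ and the lower half contains a label $-1$.

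Choose one such client in each half, and call their submitted angles $\alpha$ and $\beta$. Condition on all labels and on the noise of every other client. Then $(\alpha,\beta)$ is supported on a square of side $2a$, with some centre $(\alpha_0,\beta_0)$. On this square $6a\le\alpha-\beta\le1$, so $\sin(\alpha-\beta)\ge5a$.

The map $(\alpha,\beta)\mapsto e^{\mathrm i\alpha}+e^{\mathrm i\beta}$ is injective on the square. At the corresponding point, the total sum has conditional density
$$\frac{\phi(\alpha-\alpha_0)\,\phi(\beta-\beta_0)}{\sin(\alpha-\beta)}. \tag{9}$$

**Absorbing the substitution.** Let $\omega$ be the angle submitted by client 1. Move $\omega$ from its value under $D$ to its value under $D'$, while keeping $e^{\mathrm i\omega}+e^{\mathrm i\alpha}+e^{\mathrm i\beta}$ fixed. This requires
$$\frac{d\alpha}{d\omega}=-\frac{\sin(\omega-\beta)}{\sin(\alpha-\beta)},\qquad \frac{d\beta}{d\omega}=\frac{\sin(\omega-\alpha)}{\sin(\alpha-\beta)} .$$
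On the square, both derivatives have absolute value at most $\Theta/a$. Each angle therefore moves by at most
$$\varrho=\frac{2\Theta^2}{ma}=\frac{\varepsilon a}{3L}.$$
The path stays in the square unless it starts within $\varrho$ of the boundary. This has probability at most
$$\frac{2e^{-L}(e^{1/3}-1)}{1-e^{-L}}\le2e^{-L}.$$
Along a path that stays in the square, the logarithm of (9) changes by at most
$$\frac{2L\varrho}a+\frac{2\varrho}{5a}\le\frac{3L\varrho}a=\varepsilon .$$

Outside an event of probability $4e^{-L}=\delta$ under $D$, the conditional density of the sum under $D$ is thus at most $e^\varepsilon$ times its conditional density under $D'$. The conditioning variables have the same law under both databases. Integrating over them proves $(\varepsilon,\delta)$-DP. ∎
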